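\documentclass[a4paper,11pt]{article}

\usepackage[a4paper,lmargin=2.9cm,rmargin=2.9cm]{geometry}
\usepackage{algorithmic,algorithm}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,xspace}
\allowdisplaybreaks[3]

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ea}{(1+1)~EA\xspace}
\newcommand{\OneMax}{\textsc{OneMax}\xspace}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\mathrm{d}}

\title{Lower Tail Bounds over All Fitness Functions:\\
The Speed Limit of Symmetric Mutation\\
and the Exact Exponent for One-Bit Flips}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lower tail bounds from drift analysis are usually proved for one fitness
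function at a time. We ask for the best bounds that hold for all fitness
functions when only the density~$\varepsilon$ of the target set is known. The
heuristics considered start from a uniformly random point of a finite search
space and create every further point by mutating an earlier one. Selection and
memory are arbitrary, but there is no crossover.

If a single symmetric mutation operator is used, then
$(3.591\ldots-o(1))\ln(1/\varepsilon)$ mutations are needed as
$\varepsilon\to0$, in expectation and with high probability. This constant and
the exponent of the accompanying tail bound are best possible for the class of
all such operators. For one-bit flips on $\{0,1\}^n$ and
$\varepsilon=e^{-\kappa n}$, where $0<\kappa<\ln2$ is fixed, we determine the
least possible expected hitting time up to a factor $1+o(1)$. For every fixed
$\tau>0$, we also determine the largest possible probability of success within
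$\tau n$ steps, up to a factor $e^{o(n)}$. Both are attained by randomized local
search on the distance to a random code. Hamming balls of the same density,
which are the targets of \OneMax, take strictly longer in expectation. The main
tool is a sharp norm inequality for Markov chains that flip one bit at a time.
We prove it by a drift argument whose potential involves the entropy of a random
set of bits.
\end{abstract}

\section{Introduction}

Randomized search heuristics (RSHs), among them local search, simulated
annealing and evolutionary algorithms (EAs), make progress by selecting among
random variations of points they have already seen. Runtime analysis studies how
long it takes them to reach a target, for example an optimum or a solution of
prescribed quality. The lower tail of this hitting time tells a user which
budgets are too small to succeed. It also limits the solution quality that a
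fixed budget can buy~\cite{JansenZarges}.

Drift analysis~\cite{Hajek,HeYao} derives such statements from the one-step
change of a potential function. Lehre and Witt~\cite{LehreWittDrift} extended it
to both tails of the hitting time under position-dependent drift. One of their
applications shows that the \ea optimizes \OneMax in fewer than
$en\ln n-cn-ren$ steps with probability at most $e^{-r/2}$, for a suitable
constant~$c$. Their potential is designed for \OneMax. They carry the bound over
to all linear functions with non-zero weights, using that \OneMax is the easiest
function with a unique optimum~\cite{DJW,Sudholt,Witt}.

The uniqueness assumption is a serious restriction. The set of acceptable
solutions to a problem is often exponentially large, and its shape is unknown.
For a given set of optima, He, Chen and Yao~\cite{HeChenYao} construct an easiest
fitness function recursively. Their construction does not tell which sets of a
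given size are easiest, or how long they take. Lehre and
Sudholt~\cite{LehreSudholt} prove lower tail bounds for all unary unbiased
algorithms~\cite{LehreWittUnbiased}. A union bound extends these to targets with
$\exp(o(n^{\delta}/\log n))$ points, where $\delta<1$. Information-theoretic
bounds such as those of Teytaud and Gelly~\cite{TeytaudGelly} are of another
kind, since they rely on the algorithm not knowing where the target is.

Related questions have been studied in other fields. Population geneticists have
asked since Kimura~\cite{Kimura} how fast selection can accumulate information;
see~\cite{Hledik} for general bounds in terms of the cost of selection. For
random walks on graphs, \cite{Azar,TwoChoices} study how much a controller with
limited influence can raise the probability of a rare event.

This paper studies the extremal problem directly. Given only the density
$\varepsilon$ of the target, how early can it be hit, on the most favourable
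fitness function and with the best selection rule? We assume a finite search
space, a random initial point and variation by mutation alone. The heuristic may
store all previous points, and it may know the target.

Our first result is a speed limit. Let $W=0.2784\ldots$ solve $We^W=1/e$. A
heuristic that starts uniformly and uses one fixed symmetric mutation operator
needs
\[
 (1/W-o(1))\ln(1/\varepsilon)=(3.591\ldots-o(1))\ln(1/\varepsilon)
\]
mutations as $\varepsilon\to0$, in expectation and with high probability
(Theorem~\ref{theo:speed}). In the long run, each halving of the fraction of
better search points therefore costs about $2.49$ evaluations or more. Neither
the constant nor the exponent of the tail bound can be improved for this class
of heuristics (Corollary~\ref{cor:speed-optimal}). With an unspecified constant,
the bound extends to all unary unbiased algorithms on bit strings, including
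those that adapt their mutation strength (Corollary~\ref{cor:unbiased}).

Our main result solves the problem asymptotically for one-bit flips on
$\{0,1\}^n$ and targets of density at most $e^{-\kappa n}$, for each fixed
$0<\kappa<\ln 2$. Let $h$ be the binary entropy function with natural
logarithms. The least possible expected hitting time is
$(\tau^*(\kappa)+o(1))n$, where
\begin{equation}\label{eq:taustar}
 \tau^*(\kappa)=\min\{\ln(b/a)\mid 0<a<b\le 1/2,\ h(b)-h(a)\ge\kappa\}.
\end{equation}
For each fixed $\tau<\tau^*(\kappa)$, we find the exact exponential rate of the
best possible probability of success within $\tau n$ steps
(Theorems~\ref{theo:onebit} and~\ref{theo:optimal}).

Formula~\eqref{eq:taustar} has a simple meaning. Randomized local search (RLS)
needs about $n\ln(b/a)$ steps to reduce its distance to a point from $bn$
to~$an$. On \OneMax it has to start at $b=1/2$, where it gains information
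slowly. If the fitness is given by the distance to a well-spread set of points,
it can start at any~$b$. Consequently, \OneMax is not the easiest function for
any of these target sizes, and it loses by a factor that is unbounded as
$\kappa\to0$. The difficult part is to show that no other landscape or selection
rule does better.

Lehre and Witt remark that drift averaged over the history of a process might
give stronger results, but that it can rarely be bounded~\cite{LehreWittDrift}.
Our proof uses an averaged drift of this kind. The potential depends on the
\emph{distribution} of the search point, through the entropy of a random subset
of its bits. The density of this subset is varied over time, and this makes the
drift estimate exact at every moment.

Section~\ref{sec:prel} defines the model. Section~\ref{sec:drift} presents a
drift theorem for arbitrary targets, and Section~\ref{sec:applications} applies
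it to symmetric mutation and to one-bit flips. Matching examples follow in
Section~\ref{sec:optimal}, and open problems in Section~\ref{sec:conclusions}.

\section{Preliminaries}
\label{sec:prel}

Let $\Omega$ be a finite search space with a probability distribution~$\pi$. A
\emph{mutation operator} is a stochastic matrix $Q$ on~$\Omega$. It is
\emph{symmetric} if $\pi(x)Q(x,y)=\pi(y)Q(y,x)$ for all $x,y$. For uniform $\pi$,
this covers standard bit mutation, heavy-tailed mutation and the usual operators
on permutations. On $\{0,1\}^n$ we always take $\pi$ to be uniform. There, $d$
denotes the Hamming distance and $x^i$ denotes $x$ with bit~$i$ flipped. The
\emph{one-bit flip} maps $x$ to $x^i$ for a uniformly random position~$i$.

Given a finite family $\cQ$ of mutation operators, a \emph{$\cQ$-heuristic} is
any instance of Algorithm~\ref{alg:scheme}. The scheme includes the \ea, the
Metropolis algorithm and simulated annealing. It also includes RLS, which
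applies one-bit flips and accepts an offspring whose fitness is at least that of
its parent.

\begin{algorithm}
\caption{Scheme of a $\cQ$-heuristic}
\label{alg:scheme}
\begin{algorithmic}
\STATE Draw $x_0$ from $\pi$.
\FOR{$t:=0,1,2,\dots$}
\STATE Select $y_t\in\{x_0,\dots,x_t\}$ and $Q_t\in\cQ$ by any randomized rule based on the past.
\STATE Draw $x_{t+1}$ from $Q_t(y_t,\cdot)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

For a target $A\subseteq\Omega$, let $T_A:=\min\{t\mid x_t\in A\}$. We call
$\pi(A)$ the \emph{density} of~$A$, and write $e^{-k}$ for an upper bound on it.
The fitness function $f$, which is maximized, enters only through the selection
rule and the target. For example, $A$ may be the set of optima. It may also be
the set of all $x$ with $\pi(\{y\mid f(y)\ge f(x)\})\le e^{-k}$, which has
density at most~$e^{-k}$. With this choice, every tail bound below becomes a
fixed-budget bound on the rank of the best point found.

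We write $y_+:=\max\{y,0\}$, $\pi(v):=\sum_x\pi(x)v(x)$ and
$\|v\|_q:=\pi(|v|^q)^{1/q}$. The Shannon entropy $H$ uses natural logarithms. For
$0<p\le1/2$ and $0\le\gamma\le1$, define
\begin{align*}
 L(p)&:=\ln\frac{1-p}{p}, &
 \psi_\gamma(p)&:=p\bigl(e^{\gamma L(p)}-1\bigr)=p^{1-\gamma}(1-p)^\gamma-p,\\
 h(p)&:=pL(p)-\ln(1-p), &
 c_\gamma&:=\sup_{0<p\le 1/2}\psi_\gamma(p).
\end{align*}
Thus $h$ is the binary entropy function, with $h(0):=0$ and $h'=L$. Both
$\psi_\gamma(p)$ and $c_\gamma$ are non-decreasing in~$\gamma$. For $\alpha\ge0$
we have
\begin{equation}\label{eq:levelset}
 \psi_\gamma(p)>\alpha\quad\Longleftrightarrow\quad \gamma L(p)>\ln(1+\alpha/p),
\end{equation}
and the same holds with equalities on both sides.

\begin{lemma}\label{lem:calculus}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item The function $pL(p)$ is strictly concave on $(0,1/2)$ and tends to $0$ at
both ends. Its maximum is the solution $W=0.2784\ldots$ of $We^W=1/e$, attained
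at $p^*:=W/(1+W)=0.2178\ldots$
\item For $0<\gamma<1$, the function $\psi_\gamma$ is strictly concave on
$(0,1/2)$ and tends to $0$ at both ends. Moreover,
$c_\gamma\le\gamma W+\gamma^2$.
\item For $0<\gamma<1$, the ratio $\psi_\gamma'(p)/L(p)$ is strictly decreasing
on $(0,1/2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The derivative of $pL(p)$ is $L(p)-1/(1-p)$, which is strictly decreasing. It
vanishes when $L=1+e^{-L}$, and then $pL=e^{-L}=L-1$. This gives~$(i)$.

In $(ii)$, concavity is that of the weighted geometric mean. The exponential
series gives $e^{\gamma L}-1\le\gamma L+\gamma^2e^L$. Since
$pe^{L(p)}=1-p\le1$, the bound on $c_\gamma$ follows.

For $(iii)$, differentiation yields
\begin{equation}\label{eq:psiprime}
 \psi_\gamma'(p)=e^{\gamma L(p)}\Bigl(1-\frac{\gamma}{1-p}\Bigr)-1=N(L(p)),
\end{equation}
where $N(\ell):=(1-\gamma)e^{\gamma\ell}-\gamma e^{-(1-\gamma)\ell}-1$. We have
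$N(0)=-2\gamma$ and $N''(\ell)\ge-\gamma(1-\gamma)^2e^{-(1-\gamma)\ell}$. Hence,
for $\ell>0$,
\[
 \ell N'(\ell)-N(\ell)=2\gamma+\int_0^\ell yN''(y)\,\dd y
 \ge2\gamma-\gamma(1-\gamma)^2\int_0^\infty ye^{-(1-\gamma)y}\,\dd y=\gamma>0 .
\]
So $N(\ell)/\ell$ is strictly increasing, while $L$ is strictly decreasing.
\end{proof}

\section{A Drift Theorem for Arbitrary Targets}
\label{sec:drift}

Since nothing is known about the target apart from its density, we cannot write
down a potential explicitly. The theorem in this section uses the optimal
potential without computing it. The usual drift condition is replaced by a
condition on the mutation operators alone.

A \emph{selection chain} for $\cQ$ is a continuous-time Markov chain on $\Omega$
whose jump rates $w(x,y)$ have the following property: for every $x$ there is a
$Q\in\cQ$ with $0\le w(x,y)\le Q(x,y)$ for all~$y$. It describes a single
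individual that is offered mutations at rate~$1$ and accepts some of them. Its
generator and semigroup are
\[
 \cL v(x):=\sum_yw(x,y)(v(y)-v(x))\qquad\text{and}\qquad P_s:=e^{s\cL}.
\]

\begin{theorem}[Drift Theorem for Arbitrary Targets]\label{theo:drift}
Let $q>1$, $\alpha>0$ and $D\ge1$. Suppose that every selection chain for $\cQ$
satisfies
\begin{equation}\label{eq:condition}
 \|P_sv\|_q\le De^{\alpha s}\|v\|_q
 \qquad\text{for all $s>0$ and all $v\colon\Omega\to(0,\infty)$.}
\end{equation}
Then for every $\cQ$-heuristic, every $k\ge0$, every target $A$ with
$\pi(A)\le e^{-k}$ and every $t\in\N_0$,
\[
 \Pr(T_A\le t)\le(1+k)\,D\,(1+\alpha)^t\,e^{-k/q}.
\]
\end{theorem}

The potential in the proof is a discounted version of the easiest function of
He, Chen and Yao~\cite{HeChenYao}. Taking its maximum over a population is in the
spirit of index policies~\cite{Golf}. The passage from drift to a tail bound is
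the exponential method of~\cite{Hajek,LehreWittDrift}.

\begin{proof}
Consider the equations $g(x)=1$ for $x\in A$ and
\[
 g(x)=\frac1{1+\alpha}\max_{Q\in\cQ}\sum_yQ(x,y)\max\{g(x),g(y)\}
 \qquad\text{for }x\notin A.
\]
Their right-hand sides define a contraction of $[0,1]^\Omega$ in the maximum
norm, so there is a solution $g\in[0,1]^\Omega$. It satisfies
\begin{equation}\label{eq:bellman}
 \max_{Q\in\cQ}\sum_yQ(x,y)(g(y)-g(x))_+\le\alpha g(x)
\end{equation}
for all $x$, with equality for $x\notin A$.

Let $G_t:=\max_{i\le t}g(x_i)$. Condition on the history up to and including the
choice of $y_t$ and~$Q_t$. Since $g(y_t)\le G_t$, the conditional expectation of
$G_{t+1}-G_t$ is
\[
 \sum_yQ_t(y_t,y)(g(y)-G_t)_+\le\sum_yQ_t(y_t,y)(g(y)-g(y_t))_+\le\alpha G_t .
\]
The event $T_A\le t$ implies $G_t=1$. Therefore
\begin{equation}\label{eq:tail-g}
 \Pr(T_A\le t)\le E(G_t)\le(1+\alpha)^t\,\pi(g).
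\end{equation}

It remains to bound $\pi(g)$. For $x\notin A$, choose a $Q$ attaining the maximum
in~\eqref{eq:bellman}, and put $w(x,y):=Q(x,y)$ whenever $g(y)>g(x)$. Let all
other rates be zero. This defines a selection chain $(Y_s)$ for which $A$ is
absorbing and $\cL g=\alpha g$ outside~$A$. Let $\sigma\le\infty$ be its hitting
time of~$A$. Then $e^{-\alpha(s\wedge\sigma)}g(Y_{s\wedge\sigma})$ is a bounded
martingale. Letting $s\to\infty$, we get
\[
 g(x)=E(e^{-\alpha\sigma}\mid Y_0=x)
 =\int_0^\infty\alpha e^{-\alpha s}\,P_s\mathbf 1_A(x)\,\dd s .
\]
By continuity, \eqref{eq:condition} also holds for $v=\mathbf 1_A$. Hence
$\pi(P_s\mathbf 1_A)\le\|P_s\mathbf 1_A\|_q\le De^{\alpha s-k/q}$. We use this
bound for $s\le k/(q\alpha)$ and the bound $1$ for larger~$s$. This gives
\[
 \pi(g)\le(k/q)De^{-k/q}+e^{-k/q}\le(1+k)De^{-k/q},
\]
and the theorem follows from~\eqref{eq:tail-g}.
\end{proof}

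\begin{remark}
Suppose the heuristic starts with $\mu$ points, each distributed according
to~$\pi$. Then the expected initial value of $G$ is at most $\mu\,\pi(g)$. All
our upper bounds on $\Pr(T_A\le t)$ therefore hold for such populations with an
extra factor~$\mu$.
\end{remark}

\section{Applications of the Drift Theorem}
\label{sec:applications}

We now verify condition~\eqref{eq:condition}, first from symmetry alone and then
from the geometry of the hypercube. Throughout, $\gamma=1/q$.

\subsection{A Speed Limit for Symmetric Mutation}

\begin{theorem}\label{theo:speed}
Let $Q$ be a symmetric mutation operator, let $k>0$ and let $\pi(A)\le e^{-k}$.
Then the following statements hold for every $\{Q\}$-heuristic.
\begin{enumerate}[label=(\roman*)]
\item $\Pr(T_A\le t)\le(1+k)(1+c_\gamma)^te^{-\gamma k}$ for all $t\in\N_0$ and
$0<\gamma\le1$.
\item $\Pr(T_A\le k/W-r)\le(1+k)\,e^{-r^2/(186k)}$ for all $r>0$.
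\item $E(T_A)\ge k/W-O(\sqrt{k\log k})$ for $k\ge2$, with an absolute implied
constant.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\gamma<1$. For $0<u<u'$ and $p:=u^q/(u^q+u'^q)$ we have
$e^{\gamma L(p)}=u'/u$. Hence
\[
 u^{q-1}(u'-u)=\psi_\gamma(p)\,(u^q+u'^q)\le c_\gamma(u^q+u'^q).
\]
Take a selection chain and $v>0$, and put $v_s:=P_sv$. Dropping negative terms,
we obtain
\[
 \frac{\dd}{\dd s}\pi(v_s^q)=q\,\pi(v_s^{q-1}\cL v_s)
 \le qc_\gamma\sum_{x,y\colon v_s(x)<v_s(y)}\pi(x)Q(x,y)\bigl(v_s(x)^q+v_s(y)^q\bigr).
\]
By symmetry, the last sum equals the sum of $\pi(x)Q(x,y)v_s(x)^q$ over all pairs
with $v_s(x)\ne v_s(y)$. It is therefore at most $\pi(v_s^q)$. So
\eqref{eq:condition} holds with $D=1$ and $\alpha=c_\gamma$, and
Theorem~\ref{theo:drift} gives $(i)$ for $\gamma<1$. The case $\gamma=1$ follows
by using $c_\gamma\le c_1$ and letting $\gamma\uparrow1$.

For $(ii)$, we may assume $r\le k/W$. By $(i)$ and
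Lemma~\ref{lem:calculus}$(ii)$, the probability is at most
$(1+k)\exp(-\gamma Wr+\gamma^2k/W)$. Choose $\gamma:=W^2r/(2k)<1$. The exponent
becomes $-W^3r^2/(4k)$, and $4/W^3<186$.

For $(iii)$, take $r:=\sqrt{372k\ln(1+k)}$ in $(ii)$. Then $T_A>k/W-r$ with
probability at least $1-1/(1+k)$.
\end{proof}

The proof uses that the operator does not depend on the parent. On the
hypercube, a maximal inequality allows us to drop this assumption for unbiased
operators, at the cost of the constant.

\begin{corollary}\label{cor:unbiased}
There is an absolute constant $C$ such that the following holds. For every unary
unbiased algorithm on $\{0,1\}^n$ with uniform initialization, every $k>0$ and
every target $A$ of density at most $e^{-k}$,
\[
 \Pr(T_A\le t)\le(1+k)(1+C)^te^{-k/2}\qquad\text{for all }t\in\N_0 .
\]
In particular, $E(T_A)=\Omega(k)$ as $k\to\infty$.
\end{corollary}

\begin{proof}
Let $Q^{(j)}$ flip a uniformly random set of $j$ bits. Every unary unbiased
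operator is a mixture of $Q^{(0)},\dots,Q^{(n)}$, see~\cite{DDY}. So the
algorithm is a heuristic for this family. For $v>0$, every selection chain
satisfies $\cL v\le Mv$, where $Mv(x):=\max_jQ^{(j)}v(x)$. The Cauchy--Schwarz
inequality and Theorem~\ref{theo:hks} in the appendix give
\[
 \frac{\dd}{\dd s}\|P_sv\|_2^2\le2\|P_sv\|_2\,\|MP_sv\|_2\le2C\|P_sv\|_2^2 .
\]
Now apply Theorem~\ref{theo:drift} with $q=2$, $D=1$ and $\alpha=C$.
\end{proof}

\subsection{One-Bit Flips}

One-bit flips cannot sustain the speed $W$ for a linear number of steps. To
measure the loss, define for $\alpha\ge0$, $0\le\gamma\le1$ and $\kappa,\tau>0$
\begin{align}
 K(\alpha,\gamma)&:=\int_0^{1/2}\bigl(\gamma L(p)-\ln(1+\alpha/p)\bigr)_+\,\dd p,\notag\\
 I(\kappa,\tau)&:=\max_{\alpha\ge0,\;0\le\gamma\le1}
 \bigl(\gamma\kappa-\tau\ln(1+\alpha)-K(\alpha,\gamma)\bigr).\label{eq:rate}
\end{align}
Since $\int_0^{1/2}L(p)\,\dd p=\ln2$, dominated convergence shows that $K$ is
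continuous. The objective in~\eqref{eq:rate} is $0$ at $\alpha=\gamma=0$ and
tends to $-\infty$ as $\alpha\to\infty$. So the maximum exists and is
non-negative.

\begin{theorem}\label{theo:onebit}
Consider any heuristic on $\{0,1\}^n$ whose only mutation operator is the one-bit
flip, and any target $A$ of density at most $e^{-k}$, where $k>0$. Then for all
$t\in\N_0$, $\alpha\ge0$ and $0\le\gamma\le1$,
\[
 \Pr(T_A\le t)\le(1+k)(1+\alpha)^te^{-\gamma k+nK(\alpha,\gamma)}.
\]
In particular, if $k=\kappa n$, then
$\Pr(T_A\le\tau n)\le(1+\kappa n)\,e^{-nI(\kappa,\tau)}$ for all $\tau>0$.
\end{theorem}

The theorem rests on the next inequality. It says that no interaction between
the bits can make the norm of $P_s$ larger than it is for the best chain with
independent bits.

\begin{theorem}[Norm Inequality]\label{theo:norm}
Let $q>1$ and $s>0$. Let $(P_s)$ be the semigroup of a Markov chain on
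$\{0,1\}^n$ that jumps from $x$ to $x^i$ at an arbitrary rate $w_i(x)\in[0,1]$
and has no other jumps. Then every $v\colon\{0,1\}^n\to(0,\infty)$ satisfies
\[
 \sum_x(P_sv(x))^q\le C_q(s)^n\sum_xv(x)^q,\qquad\text{where}\quad
 C_q(s):=\max_{0\le y\le1}\frac{1+(1-(1-y)e^{-s})^q}{1+y^q}.
\]
\end{theorem}

The constant is attained. Let every zero-bit turn into a one-bit at rate~$1$, and
let $v(x)$ be the maximizing $y$ raised to the number of zero-bits in~$x$.

The idea of the proof is as follows. We rewrite the inequality as a bound on the
loss of entropy along an auxiliary chain. Bounding this loss separately at each
moment would only give back Theorem~\ref{theo:speed}. Instead, we observe each
bit with a probability that starts at~$1$, drops below~$1$ and returns to~$1$.
This leaves the entropy at both ends unchanged. In between, it adds a term to the
drift that acts as a Lagrange multiplier. The next lemma supplies the right
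schedule for this probability.

In the lemma and afterwards, we use for $0<r<1$ the notation
\begin{equation}\label{eq:phi}
 m(r):=\frac{r^q}{1+r^q},\qquad
 \varphi(r):=\psi_{1/q}(m(r))=m(r)\,\frac{1-r}{r}.
\end{equation}
The function $m$ increases from $0$ to $1/2$, and $L(m(r))=q\ln(1/r)$.

\begin{lemma}\label{lem:schedule}
For $q>1$ and $s>0$, there is a continuously differentiable function
$t\mapsto z_t$ from $[0,s]$ to $(0,1/q]$ with $z_0=z_s=1/q$ such that
\[
 q\int_0^s\max_{0<p\le1/2}\bigl(\psi_{z_t}(p)-z_t'\,h(p)\bigr)\,\dd t=\ln C_q(s).
\]
\end{lemma}

\begin{proof}
The ratio defining $C_q(s)$ equals $1$ at $y=1$. At $y=0$ it exceeds $1$ and has
a positive derivative. Hence it has a maximizer $y\in(0,1)$. Put
$r_t:=1-(1-y)e^{t-s}$. This function decreases from $r_0<1$ to $r_s=y$ and
satisfies $r_t'=-(1-r_t)$.

The first-order condition for $y$ reads
\[
 \frac{r_0^{q-1}e^{-s}}{1+r_0^q}=\frac{y^{q-1}}{1+y^q}.
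\]
Multiplying by $1-y$ turns it into $\varphi(r_0)=\varphi(r_s)$. Since
$\psi_{1/q}$ is concave and $m$ is monotone, it follows that
$\varphi(r_t)\ge\varphi(r_0)$ on $[0,s]$. Define
\[
 \delta_t:=\varphi(r_0)\,\frac{r_t}{1-r_t}\qquad\text{and}\qquad
 z_t:=\frac{\ln(1/r_t)}{L(\delta_t)} .
\]
By~\eqref{eq:phi} we have $0<\delta_t\le m(r_t)<1/2$, and $\delta_t=m(r_t)$ for
$t\in\{0,s\}$. Thus $0<z_t\le1/q$, with equality for $t\in\{0,s\}$.

We now omit the index $t$. We have $\delta'=-\delta/r$, so $L(\delta)$ has time
derivative $1/(r(1-\delta))$. Differentiating $zL(\delta)=\ln(1/r)$ gives
\begin{equation}\label{eq:zprime}
 z'L(\delta)=\frac1r-1-\frac{z}{r(1-\delta)}=\psi_z'(\delta),
\end{equation}
where the second equality is~\eqref{eq:psiprime} with $e^{zL(\delta)}=1/r$.

The derivative of $p\mapsto\psi_z(p)-z'h(p)$ is $L(p)(\psi_z'(p)/L(p)-z')$.
By~\eqref{eq:zprime} and Lemma~\ref{lem:calculus}$(iii)$, it is positive on
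$(0,\delta)$ and negative on $(\delta,1/2)$. The maximum is therefore taken at
$p=\delta$. By~\eqref{eq:zprime} again, its value is
\[
 \delta\Bigl(\frac1r-1\Bigr)-z'\delta L(\delta)+z'\ln(1-\delta)
 =\frac{z\delta}{r(1-\delta)}+z'\ln(1-\delta)
 =\frac{\dd}{\dd t}\bigl(z\ln(1-\delta)\bigr).
\]
So $q$ times the integral equals
$\ln\frac{1-\delta_s}{1-\delta_0}=\ln\frac{1+r_0^q}{1+y^q}=\ln C_q(s)$.
\end{proof}

Entropies of random sets of coordinates are a familiar tool in information
theory~\cite{Han,Samorodnitsky}. The formula below for their derivative with
respect to the density of the set also underlies the area theorem for erasure
channels~\cite{AKtB}. The auxiliary chain is a Doob transform.

\begin{proof}[Proof of Theorem~\ref{theo:norm}]
\textbf{Step 1: the potential.} For $0\le t\le s$, put $u_t:=P_{s-t}v>0$ and
$\lambda_i(t,x):=u_t(x^i)/u_t(x)$. Let $X(t)$ be the time-inhomogeneous Markov
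chain that flips bit $i$ at rate $w_i(x)\lambda_i(t,x)$, with initial
distribution proportional to $u_0^q$. Its rates are bounded and continuous in
time. Hence its distribution $\nu_t$ is everywhere positive and continuously
differentiable in~$t$.

For $S\subseteq\{1,\dots,n\}$, let $X_S(t)$ be the restriction of $X(t)$ to~$S$,
and let $\nu_t^S(x):=\Pr(X_S(t)=x_S)$. Take $z_t$ from
Lemma~\ref{lem:schedule}, put $\theta_t:=qz_t\in(0,1]$, and define
\[
 \Theta(t):=\sum_S\theta_t^{|S|}(1-\theta_t)^{n-|S|}H(X_S(t)),\qquad
 \Phi(t):=\Theta(t)+q\,E\bigl(\ln u_t(X(t))\bigr).
\]
For $t\in\{0,s\}$ we have $\theta_t=1$, so $\Theta(t)=H(X(t))$. At these two
times, $\Phi(t)$ is the expectation of $\ln(u_t^q/\nu_t)$ under~$\nu_t$. The
choice of $\nu_0$ and Jensen's inequality give
\begin{equation}\label{eq:ends}
 \Phi(0)=\ln\sum_x(P_sv(x))^q\qquad\text{and}\qquad
 \Phi(s)\le\ln\sum_xv(x)^q .
\end{equation}

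\textbf{Step 2: the drift.} Inside expectations, all functions are evaluated at
time $t$ and state $X(t)$. Since
$\partial_tu_t=-\cL u_t=-u_t\sum_iw_i(\lambda_i-1)$, we have
\begin{equation}\label{eq:cost}
 \frac{\dd}{\dd t}E(\ln u_t)
 =\sum_{i=1}^nE\bigl(w_i(\lambda_i\ln\lambda_i-\lambda_i+1)\bigr).
\end{equation}
For a set $R$ of positions and $i\notin R$, put
\[
 \ell_{i,R}(t,x):=\ln\frac{\nu_t^{R\cup\{i\}}(x^i)}{\nu_t^{R\cup\{i\}}(x)} .
\]
The total mass of $\nu_t$ is constant, and flips outside $S$ do not change
$\nu_t^S(x)$. The forward equation therefore gives
\begin{equation}\label{eq:entropy-time}
 \frac{\dd}{\dd t}H(X_S(t))=-\sum_x\nu_t'(x)\ln\nu_t^S(x)
 =-\sum_{i\in S}E\bigl(w_i\lambda_i\,\ell_{i,S\setminus\{i\}}\bigr).
\end{equation}
For given $i$, let $E_R$ denote the average over a random set $R$ that contains
each position other than $i$ independently with probability~$\theta_t$. The
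derivative of the polynomial defining $\Theta$ with respect to $\theta_t$ is
\[
 \sum_{i=1}^nE_R\bigl(H(X_{R\cup\{i\}})-H(X_R)\bigr)
 =\sum_{i=1}^nE_R\bigl(H(X_i\mid X_R)\bigr).
\]
Combining this with \eqref{eq:cost}, \eqref{eq:entropy-time} and
$\theta_t=qz_t$, we obtain
\begin{equation}\label{eq:drift}
 -\Phi'(t)=q\sum_{i=1}^nE_R\Bigl(
 E\bigl(w_i(z_t\lambda_i\ell_{i,R}-\lambda_i\ln\lambda_i+\lambda_i-1)\bigr)
 -z_t'\,H(X_i\mid X_R)\Bigr).
\end{equation}

\textbf{Step 3: bounding the drift.} For all $\lambda>0$ and $\xi\in\R$, we have
$\lambda\xi-\lambda\ln\lambda+\lambda\le e^\xi$. Since $0\le w_i\le1$, the inner
expectation in~\eqref{eq:drift} is at most $E((e^{z_t\ell_{i,R}}-1)_+)$.

Condition on $X_R$, and let $p=p(X_R)\in(0,1/2]$ be the smaller of the two
conditional probabilities for the value of~$X_i$. Then $\ell_{i,R}$ equals
$L(p)\ge0$ when $X_i$ takes the less likely value, and $-L(p)$ otherwise. Hence
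\[
 E\bigl((e^{z_t\ell_{i,R}}-1)_+\bigr)=E(\psi_{z_t}(p))
 \qquad\text{and}\qquad H(X_i\mid X_R)=E(h(p)).
\]
Both terms are averages over the \emph{same} random variable~$p$. So, whatever
the sign of $z_t'$,
\[
 -\Phi'(t)\le qn\max_{0<p\le1/2}\bigl(\psi_{z_t}(p)-z_t'h(p)\bigr).
\]
Lemma~\ref{lem:schedule} now gives $\Phi(0)-\Phi(s)\le n\ln C_q(s)$. Together
with~\eqref{eq:ends}, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:onebit}]
By continuity, we may assume $\alpha>0$ and $0<\gamma<1$. We claim that
\begin{equation}\label{eq:legendre}
 \gamma\ln C_q(s)\le\alpha s+K(\alpha,\gamma)\qquad\text{for all }s>0 .
\end{equation}
Put $B(r):=\gamma\ln(1+r^q)+\alpha\ln(1-r)$, so that
$B'(r)=(\varphi(r)-\alpha)/(1-r)$. With $y<r_0$ as in the proof of
Lemma~\ref{lem:schedule}, we have $\gamma\ln C_q(s)-\alpha s=B(r_0)-B(y)$. If
$\alpha\ge c_\gamma$, then $B$ is non-increasing and \eqref{eq:legendre}
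follows.

Otherwise, $\{p\mid\psi_\gamma(p)>\alpha\}$ is an interval $(a,b)$ with
$0<a<b<1/2$. The derivative $B'$ is positive exactly between $m^{-1}(a)$ and
$m^{-1}(b)$. Therefore
\begin{equation}\label{eq:B}
 B(r_0)-B(y)\le B(m^{-1}(b))-B(m^{-1}(a)).
\end{equation}
The function $F(p):=\gamma h(p)-p\ln(1+\alpha/p)-\alpha\ln(p+\alpha)$ has
derivative $\gamma L(p)-\ln(1+\alpha/p)$. So $K(\alpha,\gamma)=F(b)-F(a)$
by~\eqref{eq:levelset}. Let $p\in\{a,b\}$ and $r=m^{-1}(p)$. Then
$\gamma L(p)=\ln(1+\alpha/p)$, $1-r=\alpha/(p+\alpha)$ and $1+r^q=1/(1-p)$. Hence
\[
 F(p)=-\gamma\ln(1-p)-\alpha\ln(p+\alpha)=B(r)-\alpha\ln\alpha .
\]
The right-hand side of~\eqref{eq:B} thus equals $K(\alpha,\gamma)$, which
proves~\eqref{eq:legendre}.

A selection chain for the one-bit flip changes each bit at rate at most~$1/n$.
After rescaling time, Theorem~\ref{theo:norm} and~\eqref{eq:legendre} give
\[
 \|P_sv\|_q\le C_q(s/n)^{\gamma n}\|v\|_q
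 \le e^{nK(\alpha,\gamma)}e^{\alpha s}\|v\|_q .
\]
The first statement follows from Theorem~\ref{theo:drift} with
$D=e^{nK(\alpha,\gamma)}$. For the second, take $t=\lfloor\tau n\rfloor$ and a
maximizer in~\eqref{eq:rate}.
\end{proof}

\section{Optimality of the Tail Bounds}
\label{sec:optimal}

We first identify the minimum in~\eqref{eq:taustar}. Fix $0<\kappa<\ln2$. By
Lemma~\ref{lem:calculus}$(i)$, for $0<\omega<W$ the equation $pL(p)=\omega$ has
two solutions $a<b$ in $(0,1/2)$. As $\omega$ increases from $0$ to $W$, the
difference $h(b)-h(a)$ decreases continuously and strictly from $\ln2$ to~$0$.
Fix the value $\omega$ for which it equals $\kappa$, and call the two solutions
$a^*<b^*$.

For any $0<a<b\le1/2$ with $h(b)-h(a)\ge\kappa$, we have
\begin{equation}\label{eq:bathtub}
 \omega\ln\frac ba\ge\kappa-\int_a^b\Bigl(L(p)-\frac\omega p\Bigr)\dd p
 \ge\kappa-\int_0^{1/2}\Bigl(L(p)-\frac\omega p\Bigr)_+\dd p
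 =\omega\ln\frac{b^*}{a^*}.
\end{equation}
The second inequality is strict unless $(a,b)=(a^*,b^*)$. Thus
$\tau^*(\kappa)=\ln(b^*/a^*)$. Since $\omega/p\le L(p)\le W/p$ on $[a^*,b^*]$, we
also have $\kappa/W\le\tau^*(\kappa)\le\kappa/\omega$. In particular,
\begin{equation}\label{eq:smallkappa}
 \tau^*(\kappa)/\kappa\to1/W\qquad\text{as }\kappa\to0 .
\end{equation}

\begin{theorem}\label{theo:optimal}
Fix $0<\kappa<\ln2$ and $\tau>0$. Consider all heuristics on $\{0,1\}^n$ whose
only mutation operator is the one-bit flip, and all targets $A$ of density at
most $e^{-\kappa n}$. Then the following statements hold as $n\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item $I(\kappa,\tau)>0$ if and only if $\tau<\tau^*(\kappa)$.
\item The infimum of $E(T_A)$ is $(\tau^*(\kappa)+o(1))\,n$.
\item The supremum of $\Pr(T_A\le\tau n)$ is $e^{-nI(\kappa,\tau)+o(n)}$.
\end{enumerate}
The asymptotic values in $(ii)$ and $(iii)$ are attained by RLS on fitness
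functions whose set of optima is~$A$.
\end{theorem}

The examples use the standard random construction of covering
codes~\cite{CoveringCodes}. Choosing a nearby codeword in order to save on
writing is also the idea behind coding with side information~\cite{GP}.

\begin{lemma}\label{lem:code}
Fix $0\le a<b\le1/2$ and $0<\kappa\le\ln2-h(a)$. Let $\mathcal C$ consist of
$\lfloor2^ne^{-(\kappa+h(a))n}\rfloor$ independent uniform points of
$\{0,1\}^n$. Let $A$ be the set of optima of
\[
 f_{\mathcal C}(x):=-\max\{d(x,\mathcal C),\lfloor an\rfloor\}.
\]
\begin{enumerate}[label=(\roman*)]
\item The density of $A$ is at most $e^{-\kappa n}$.
\item For every fixed $x$, we have $\Pr(d(x,\mathcal C)>bn)\le e^{-\Lambda}$,
where $\Lambda=e^{(h(b)-h(a)-\kappa)n+o(n)}$.
\item Given $\mathcal C$ and an initial point with $d(x_0,\mathcal C)\le bn$, the
time $T_A$ of RLS on $f_{\mathcal C}$ is stochastically at most
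$Z:=\sum_{j=\lfloor an\rfloor+1}^{\lfloor bn\rfloor}Z_j$. Here the $Z_j$ are
independent and geometric on $\{1,2,\dots\}$ with parameters~$j/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
The assumption on $\kappa$ ensures that $\mathcal C$ is non-empty. The set $A$ is
the union of the balls of radius $\lfloor an\rfloor$ around its points, so $(i)$
follows from Lemma~\ref{lem:volume} in the appendix. By the same lemma, each
point of $\mathcal C$ lies within distance $bn$ of $x$ with probability
$2^{-n}e^{h(b)n+o(n)}$. Independence gives~$(ii)$.

Before $A$ is hit, RLS never increases the distance to~$\mathcal C$. At distance
$j>\lfloor an\rfloor$, at least $j$ of the $n$ possible flips reduce the distance
to $j-1$. So, given any history on arrival, the time spent at distance $j$ is
stochastically at most~$Z_j$. This proves~$(iii)$; it is the fitness-level
argument in the form given in~\cite{DoerrDomination}.
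\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:optimal}]
Write $\tau^*=\tau^*(\kappa)$ and $I=I(\kappa,\tau)$.

We begin with $(i)$. Put $\alpha=\omega\gamma$ in~\eqref{eq:rate}, divide the
objective by $\gamma$ and let $\gamma\downarrow0$. By dominated convergence and
the equality in~\eqref{eq:bathtub}, the limit is
\[
 \kappa-\tau\omega-\int_0^{1/2}(L(p)-\omega/p)_+\,\dd p=\omega(\tau^*-\tau).
\]
So $I>0$ if $\tau<\tau^*$. Conversely, Bernoulli's inequality gives
$\ln(1+\alpha/p)\le\ln(1+\alpha)/p$. Restricting the integral defining $K$ to
$[a^*,b^*]$, we get $K(\alpha,\gamma)\ge\gamma\kappa-\tau^*\ln(1+\alpha)$. So
$I=0$ if $\tau\ge\tau^*$.

The lower bound in $(ii)$ follows from $(i)$ and Theorem~\ref{theo:onebit}. For
the upper bound, apply Lemma~\ref{lem:code} with $a=a^*$ and any fixed
$b\in(b^*,1/2)$. Then $\Lambda=e^{\Omega(n)}$, so $2^ne^{-\Lambda}<1$ for
large~$n$. Hence some $\mathcal C$ satisfies $d(x,\mathcal C)\le bn$ for all~$x$.
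For this choice, $E(T_A)\le E(Z)=n\ln(b/a^*)+O(1)$. Now let $b\downarrow b^*$.

The upper bound in $(iii)$ is Theorem~\ref{theo:onebit}. For the lower bound, we
may assume $\tau\le\tau^*$ by~$(i)$. We first find $\alpha\ge0$ and
$0\le a<b\le1/2$ with $a+\alpha>0$ such that
\begin{gather}
 \int_a^b\frac{1+\alpha}{p+\alpha}\,\dd p=\tau,\qquad
 h(b)-h(a)\le\kappa\le\ln2-h(a),\label{eq:kkt}\\
 I=\kappa-h(b)+h(a)+\int_a^b\ln(1+\alpha/p)\,\dd p-\tau\ln(1+\alpha).\label{eq:dual}
\end{gather}

\textbf{Case 1:} $\tau=\tau^*$. Then $\alpha=0$, $a=a^*$ and $b=b^*$ have these
properties.

\textbf{Case 2:} $\tau<\tau^*$. Let $(\alpha,\gamma)$ be a maximizer
in~\eqref{eq:rate}. The objective is non-positive for $\gamma=0$, and it equals
$\gamma(\kappa-\ln2)\le0$ for $\alpha=0$. Since $I>0$, both $\alpha$ and
$\gamma$ are positive.

By Lemma~\ref{lem:calculus}$(ii)$ and $\psi_1(p)=1-2p$, the set
$\{p\mid\psi_\gamma(p)>\alpha\}$ is an interval $(a,b)$, possibly empty.
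Moreover, $\psi_\gamma(p)=\alpha$ has at most two solutions. The integrand of $K$
is locally Lipschitz in $(\alpha,\gamma)$, with a constant that is integrable
in~$p$. We may therefore differentiate under the integral sign and obtain
\[
 \partial_\alpha K=-\int_a^b\frac{\dd p}{p+\alpha},\qquad
 \partial_\gamma K=h(b)-h(a).
\]
Optimality in $\alpha$ gives the first part of~\eqref{eq:kkt}. In particular, the
interval is non-empty. Optimality in $\gamma$ gives $\kappa\ge h(b)-h(a)$, with
equality if $\gamma<1$. If $\gamma=1$, then $a=0$. In either situation, the
second part of~\eqref{eq:kkt} holds, and
\[
 \gamma(\kappa-h(b)+h(a))=\kappa-h(b)+h(a).
\]
Substituting $K=\gamma(h(b)-h(a))-\int_a^b\ln(1+\alpha/p)\,\dd p$
into~\eqref{eq:rate} now yields~\eqref{eq:dual}.

In both cases, we apply Lemma~\ref{lem:code} with these $a$ and~$b$. We have
$1-e^{-\Lambda}\ge\min\{1,\Lambda\}/2$. By averaging, there is a fixed
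$\mathcal C$ for which RLS satisfies
\begin{equation}\label{eq:lucky}
 \Pr(T_A\le\tau n)\ge e^{-(\kappa-h(b)+h(a))n+o(n)}\,\Pr(Z\le\tau n).
\end{equation}

The last probability is estimated by a change of measure. Put $p_j:=j/n$. Let
$\tilde Z$ be the sum of independent geometric variables $\tilde Z_j$ with
parameters $(p_j+\alpha)/(1+\alpha)$, over the same range of~$j$. Then
\[
 \Pr(Z_j=i)=\frac{p_j}{p_j+\alpha}\,(1+\alpha)^i\,\Pr(\tilde Z_j=i)
 \qquad\text{for all }i\ge1 .
\]
The new parameters are bounded away from $0$ and $1$. So $\tilde Z$ has variance
$\Theta(n)$, and its summands have bounded third moments. By~\eqref{eq:kkt}, its
mean is $\tau n+O(1)$. Lyapunov's central limit theorem gives
$\Pr(\tau n-n^{2/3}\le\tilde Z\le\tau n)\to1/2$. Consequently,
\begin{align*}
 \Pr(Z\le\tau n)&\ge\Bigl(\frac12-o(1)\Bigr)(1+\alpha)^{\tau n-n^{2/3}}
 \prod_j\frac{p_j}{p_j+\alpha}\\
 &=\exp\Bigl(n\tau\ln(1+\alpha)-n\int_a^b\ln(1+\alpha/p)\,\dd p+o(n)\Bigr).
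\end{align*}
Together with \eqref{eq:lucky} and~\eqref{eq:dual}, this shows
$\Pr(T_A\le\tau n)\ge e^{-nI+o(n)}$.
\end{proof}

We can now compare the optimum with \OneMax, whose sets of best points are
Hamming balls.

\begin{corollary}\label{cor:onemax}
Fix $0<\kappa<\ln2$, and define $\rho\in(0,1/2)$ by $h(\rho)=\ln2-\kappa$. Let
$A$ be a Hamming ball of radius $\lfloor\rho n\rfloor$, which has density
$e^{-\kappa n+o(n)}$. Every heuristic that uses only one-bit flips satisfies
$E(T_A)\ge(\ln(1/(2\rho))-o(1))n$. Moreover, $\ln(1/(2\rho))>\tau^*(\kappa)$, and
the ratio of these two numbers is asymptotic to $W\sqrt{2/\kappa}$ as
$\kappa\to0$.
\end{corollary}

\begin{proof}
Let $j$ be the least distance from the centre among the points seen so far. With
high probability it starts at $n/2+o(n)$. In one step it drops by at most one,
and it does so with probability at most~$j/n$. Summing the waiting times $n/j$
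gives the bound on $E(T_A)$. The strict inequality is~\eqref{eq:bathtub} with
$(a,b)=(\rho,1/2)$. The last claim follows from~\eqref{eq:smallkappa} and
$\kappa\sim2(1/2-\rho)^2$.
\end{proof}

For example, take targets of $2^{n/2}$ points. A Hamming ball takes about $1.51n$
steps, and the easiest target about $1.37n$. For $\kappa=0.01$, the figures are
about $0.152n$ and $0.036n$.

Letting $\kappa$ tend to zero also settles the optimality of the speed limit.

\begin{corollary}\label{cor:speed-optimal}
The constant $1/W$ in Theorem~\ref{theo:speed}$(iii)$ cannot be increased.
Moreover, fix $\beta>0$ and let
\[
 J(\beta):=\sup_{0\le\gamma\le1}\bigl(\gamma\beta-\ln(1+c_\gamma)\bigr).
\]
Take the supremum of $\Pr(T_A\le t)$ over all finite search spaces, symmetric
operators $Q$, $\{Q\}$-heuristics and targets of density at most $e^{-\beta t}$.
This supremum is $e^{-tJ(\beta)+o(t)}$ as $t\to\infty$. Both statements remain
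true if only RLS on bit strings of arbitrary length is considered.
\end{corollary}

\begin{proof}
The first statement follows from Theorem~\ref{theo:optimal}$(ii)$
and~\eqref{eq:smallkappa}. The upper bound on the supremum is
Theorem~\ref{theo:speed}$(i)$.

For the lower bound, fix $\beta'>\beta$ and $\tau>0$ with $\beta'\tau<\ln2$.
Apply Theorem~\ref{theo:optimal}$(iii)$ with $\kappa=\beta'\tau$ and
$n=\lfloor t/\tau\rfloor$. For large $t$, we have $\kappa n\ge\beta t$ and
$\tau n\le t$. So the supremum is at least
$\exp(-tI(\beta'\tau,\tau)/\tau+o(t))$, where
\[
 \frac{I(\beta'\tau,\tau)}{\tau}=\max_{\alpha,\gamma}
 \Bigl(\gamma\beta'-\ln(1+\alpha)-\frac{K(\alpha,\gamma)}{\tau}\Bigr).
\]
This maximum is non-negative. Hence its maximizers satisfy
$\ln(1+\alpha)\le\beta'$ and $K(\alpha,\gamma)\le\tau\beta'$. As $\tau\to0$, they
stay in a compact set, and each limit point has $K(\alpha,\gamma)=0$.
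By~\eqref{eq:levelset}, this means $\alpha\ge c_\gamma$. Therefore
\[
 \limsup_{\tau\to0}I(\beta'\tau,\tau)/\tau\le J(\beta')\le J(\beta)+\beta'-\beta .
\]
Letting $\beta'\downarrow\beta$ completes the proof.
\end{proof}

\begin{remark}
As $\kappa\to0$, both $a^*$ and $b^*$ tend to $p^*=0.2178\ldots$ A run that
approaches the speed limit can thus be driven by mutations that succeed with
probability about~$p^*$. This is close to the value in Rechenberg's one-fifth
rule~\cite{Rechenberg}, which was derived from two model functions. Here the
number comes from the symmetry of mutation alone. We do not claim that it is the
best success rate on any given function.
\end{remark}

\section{Conclusions}
\label{sec:conclusions}

The density of a target alone gives sharp lower bounds on the time needed to
find it by mutation and selection. For a fixed symmetric operator and a random
start, the logarithm of the rank improves by at most $W=0.2784\ldots$ per
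evaluation in the long run. For one-bit flips and densities $e^{-\kappa n}$ with
fixed $0<\kappa<\ln2$, we found the leading term of the least expected time and
the exponent of the lower tail. The extremal landscapes are distances to codes.
These are statements about the most favourable fitness function, and a
particular function may be much harder.

Three questions remain open. First, Theorem~\ref{theo:speed} applies to standard
bit mutation, but we do not know the exact exponent for that operator. The proof
of Theorem~\ref{theo:norm} uses that each jump changes a single bit. Second, we
do not know whether adaptive unbiased operators can exceed the speed~$W$;
Corollary~\ref{cor:unbiased} shows only that they gain at most a constant factor.
Third, crossover is outside our model, and it would be interesting to know how
the speed limit changes when it is allowed.

\appendix

\section{Standard Results}

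\begin{theorem}[Harrow, Kolla and Schulman~\cite{HKS}]\label{theo:hks}
For $v\colon\{0,1\}^n\to[0,\infty)$, let
\[
 Mv(x):=\max_{0\le j\le n}\binom nj^{-1}\sum_{y\colon d(x,y)=j}v(y).
\]
There is a constant $C$, independent of $n$ and $v$, such that
$\|Mv\|_2\le C\|v\|_2$.
\end{theorem}

\begin{lemma}[Volume of Hamming balls, see~\cite{CoveringCodes}]\label{lem:volume}
For fixed $0\le\rho\le1/2$,
\[
 e^{nh(\rho)-O(\log n)}\le\sum_{j=0}^{\lfloor\rho n\rfloor}\binom nj\le e^{nh(\rho)}.
\]
\end{lemma}

\end{document}
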